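# On the cost of the dimension in the pointwise mean squared error of term-by-term wavelet estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the pointwise mean squared error of term-by-term estimators in the usual tensor product wavelet basis depends on the dimension $d$, over periodic Hölder balls. In Gaussian white noise, the adaptive rate can be reached with a constant free of $d$. We prove that, for the Haar wavelet or a sufficiently smooth Daubechies wavelet, no estimator treating the coefficients one at a time does so. Up to powers of $d$, such an estimator loses at least the smaller of $2^d$ and the cost of not adapting at all. For the Haar wavelet and smoothness at most one, this bound is attained for all sample sizes and dimensions. In the same case, the loss of standard thresholding oscillates between $2^{d/2}$ and $2^d$, up to powers of $d$, as the sample size grows. For a general Daubechies wavelet, thresholding loses at most $C\Gamma^{2d}$, where $\Gamma\ge\sqrt2$ is a Grothendieck-type norm of the wavelet. This base is exact if the thresholds may vary by a bounded factor between coefficients. The Haar result is applied to regression and conditional density estimation from independent observations.

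**AMS 2000 subject classifications:** 62G07, 62G08, 62G20.

**Keywords and phrases:** Pointwise mean squared error, Wavelet thresholding, Separable rules, Growing dimension, Grothendieck inequality.

## 1. Introduction

Term-by-term thresholding, introduced by Donoho and Johnstone (1994), adapts to unknown smoothness while treating each empirical wavelet coefficient on its own. Under the integrated squared error this simplicity has a price: Cai (2008) proved that adaptive separable rules lose a logarithmic factor, which block rules avoid. Under the pointwise error the logarithm is unavoidable for every method (Lepski (1990), Brown and Low (1996)), and term-by-term thresholding attains the adaptive rate.

Chesneau and Navarro (2017) proved a general multidimensional version of this upper bound. For a large family of rules and models, the pointwise error at smoothness $\alpha$ is at most $C(\ln n/n)^{2\alpha/(2\alpha+d)}$. Their constant depends on $d$. Following it through their proof gives a factor of order $4^d$ for the Haar wavelet, because $2^d-1$ wavelets of each level are active at each point. Is an exponential factor really present, and can a better rule remove it? The rate alone permits consistency whenever $d=o(\ln n)$, so such a factor can outweigh it. We know of no earlier answer. Other limitations of this basis, such as those in Autin *et al.* (2015), concern anisotropy.

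We show that the factor is present on ordinary isotropic Hölder balls. For Haar thresholding and $\alpha\le1$, we find its order up to powers of $d$. For all Daubechies wavelets, we identify the exact exponential base for the worst thresholding rules, when these may vary with the coefficient. We then consider arbitrary separable rules in white noise. For Haar or sufficiently smooth wavelets, each of them loses $2^d$ or does no better than a non-adaptive estimator, again up to powers of $d$. A simple non-separable estimator loses only a constant.

The reason is that a single level of the basis contains a copy of the Walsh system on $\{-1,1\}^d$. Thresholding is known to be unstable outside $\mathbb L_2$ in the trigonometric and Walsh systems; see Temlyakov (1998) and Episkoposian (2026, Section 9.6). Our test functions are random polynomials of Kahane–Salem–Zygmund type (Kahane (1985)). We also use the change of measure of Brown and Low (1996), and the combination of Grothendieck's inequality with tensor multiplicativity found in Lee *et al.* (2008).

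Section 2 fixes the notation. Section 3 states the main results, and Section 4 gives two applications. All proofs are in Section 5.

## 2. Multidimensional wavelet bases

Let $\phi,\psi$ be the Daubechies scaling function and wavelet with $R\ge1$ vanishing moments (Daubechies (1992)). After integer translations, they vanish outside $[0,L)$, where $L=2R-1$. The case $R=1$ is the Haar wavelet, and for $R\ge2$ both functions are Hölder continuous. Recall that $\int\phi=1$ and $\sum_k\phi(\cdot-k)=1$.

For $u\subseteq\{1,\dots,d\}$, put
$$\Psi_u(\mathbf x)=\prod_{i\in u}\psi(x_i)\prod_{i\notin u}\phi(x_i).$$
Let $\tau$ be the least integer with $2^\tau\ge L$. For $\nu=(j,\mathbf k,u)$ with $j\ge\tau$ and $\mathbf k\in\{0,\dots,2^j-1\}^d$, let $\Psi_\nu$ be the $\mathbb Z^d$-periodization of $2^{jd/2}\Psi_u(2^j\cdot-\mathbf k)$. Write $\mathcal I_j$ for the indices of level $j$ with $u\ne\emptyset$, and $\mathcal I_*$ for those of level $\tau$ with $u=\emptyset$. These functions form an orthonormal basis of $\mathbb L_2([0,1]^d)$. A continuous periodic $f$ satisfies, at every point,
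$$f=\sum_{\nu\in\mathcal I_*}\beta_\nu\Psi_\nu+\sum_{j\ge\tau}\sum_{\nu\in\mathcal I_j}\beta_\nu\Psi_\nu,\qquad\beta_\nu=\langle f,\Psi_\nu\rangle .$$

For $\alpha>0$, the Hölder ball $\mathcal H_d^\alpha$ consists of the periodic functions $f$ with $|f|\le1$ such that, for each $\mathbf x$, some polynomial $p_{\mathbf x}$ of degree less than $\alpha$ satisfies
$$|f(\mathbf x+\mathbf y)-p_{\mathbf x}(\mathbf y)|\le\|\mathbf y\|_\infty^\alpha,\qquad\mathbf y\in\mathbb R^d.$$
The maximal pointwise error of an estimator is
$$\mathcal R(\hat f,\alpha)=\sup_{\mathbf x}\sup_{f\in\mathcal H_d^\alpha}E\big((\hat f(\mathbf x)-f(\mathbf x))^2\big).$$

Let $\mathcal E$ be the set of integer translates of $\phi$ and $\psi$. We need two one-dimensional constants:
$$B=\sup_x\sum_{h\in\mathcal E}|h(x)|,\qquad\Gamma=\sup_x\sup_{(v_h)}\int_{\mathbb R}\Big\|\sum_{h\in\mathcal E}h(x)h(y)v_h\Big\|\,dy,$$
where the $v_h$ range over the unit vectors of $\ell_2$.

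Throughout, $c,C,K$ are positive constants. They may depend on the wavelet, the smoothness parameters, and the constants $C_0,\kappa,\varsigma$ introduced below. **They never depend on $d$, $n$, the threshold, the level or the point.**

## 3. Main theorems

### 3.1. Thresholding rules

Consider any model providing estimators $\hat\beta_\nu=\beta_\nu+e_\nu$. Given $\lambda\in(0,1)$, let $j_1$ be the largest integer with $2^{j_1d}\le\lambda^{-2}$, and set
$$\hat f=\sum_{\nu\in\mathcal I_*}\hat\beta_\nu\Psi_\nu+\sum_{j=\tau}^{j_1}\sum_{\nu\in\mathcal I_j}T_\nu(\hat\beta_\nu)\Psi_\nu .\tag{3.1}$$
The rules satisfy the inequality of Delyon and Juditsky (1996):
$$|T_\nu(v)-b|\le C_0\big(\min(|b|,\lambda)+|v-b|\mathbf 1_{\{|v-b|>\lambda/2\}}\big),\qquad v,b\in\mathbb R.\tag{3.2}$$
Hard, soft and garrote thresholding are examples. We make one assumption on the model.

**(H)** For every $f\in\mathcal H_d^\alpha$ and every index in (3.1), $E\big(e_\nu^2\mathbf 1_{\{|e_\nu|>\lambda/4\}}\big)\le\lambda^4$.

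It plays the part of assumptions (a) and (b) in Chesneau and Navarro (2017), with the constants fixed. No independence is required. Typically $\lambda=\kappa\sqrt{\ln n/n}$. Put
$$\varepsilon=\lambda^{2\alpha/(2\alpha+d)},\qquad J=\frac{\log_2(1/\lambda)}{\alpha+d/2},\qquad\chi=1-\operatorname{dist}(J,\mathbb Z)\in[1/2,1].$$

**Theorem 3.1.** *Take the Haar wavelet and $0<\alpha\le1$. Assume (3.2), **(H)** and $\ln(1/\lambda)\ge Kd$, with $K$ large enough. Then, at every point $\mathbf x_0$,*
$$c\,d^{-C}\,2^{\chi d}\varepsilon^2\le\sup_{f\in\mathcal H_d^\alpha}E\big((\hat f(\mathbf x_0)-f(\mathbf x_0))^2\big)\le C\,2^{\chi d}\varepsilon^2 .$$

Thus all the rules (3.2) behave alike, and their loss oscillates between $2^{d/2}$ and $2^d$ as $\lambda$ decreases.

**Theorem 3.2.** *Take any $R\ge1$ and $0<\alpha\le R$.*

*(i) Under (3.2), **(H)** and $\ln(1/\lambda)\ge Kd$, with $K$ large enough, we have $\mathcal R(\hat f,\alpha)\le C\,\Gamma^{2d}\varepsilon^2$.*

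*(ii) Fix $d$. Consider any sequence of models satisfying **(H)** with $\lambda=\lambda_n\to0$ and $\lambda_{n+1}/\lambda_n\to1$. There are hard thresholding estimators (3.1), with a deterministic threshold in $\{\lambda_n,9\lambda_n\}$ for each coefficient, such that*
$$\limsup_{n\to\infty}\varepsilon^{-2}\,\mathcal R(\hat f,\alpha)\ge c\,d^{-C}\,\Gamma^{2d}.$$

*(iii) We have $\Gamma\ge\sqrt2$, with equality for the Haar wavelet.*

The rules in (ii) satisfy (3.2) with $C_0=10$, so the base $\Gamma^2$ in (i) cannot be lowered. For $R\ge2$, we do not determine the exact base when one common threshold is imposed.

### 3.2. Arbitrary separable rules

We now work in the white noise model $dY=f\,d\mathbf x+n^{-1/2}dW$ on $[0,1]^d$. The variables $\hat\beta_\nu=\int\Psi_\nu\,dY$ are then independent with laws $\mathcal N(\beta_\nu,1/n)$.

An estimator is *separable* if it is a finite sum $\sum_\nu T_\nu(\hat\beta_\nu)\Psi_\nu$. Here the $T_\nu$ are arbitrary Borel functions, which may depend on $n$ and $d$.

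Fix $0<\alpha_1<\alpha_2$ and define
$$\Pi(\hat f)=\sup_{\alpha_1\le\alpha\le\alpha_2}\Big(\frac n{\ln n}\Big)^{\frac{2\alpha}{2\alpha+d}}\mathcal R(\hat f,\alpha),\qquad\Delta=\max_{\alpha_1\le\alpha\le\alpha_2}\Big(\frac n{\ln n}\Big)^{\frac{2\alpha}{2\alpha+d}-\frac{2\alpha}{2\alpha_2+d}}.$$
So $\Pi$ is the loss relative to the adaptive rate. The number $\Delta$ is the cost of not adapting, that is, of always using the resolution suited to $\alpha_2$.

**Proposition 3.1.** *For all $n\ge3$ and $d\ge1$, some estimator satisfies $\Pi(\hat f)\le C$.*

This is a variant of Lepski's method, and it serves as the benchmark.

**Theorem 3.3.** *Suppose that $\psi$ is the Haar wavelet or is of class $C^{\lceil\alpha_2\rceil}$. For all $n\ge3$ and $d\ge1$, every separable estimator satisfies*
$$\Pi(\hat f)\ge c\,d^{-C}\min(2^d,\Delta).$$
*For the Haar wavelet and $\alpha_2\le1$, some separable estimator satisfies $\Pi(\hat f)\le C\min(2^d,\Delta)$.*

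The idea is that an adaptive rule must ignore small coefficients and reproduce large ones. Its mean response is therefore nonlinear at some amplitude. At that amplitude, a bounded function can make about $2^d$ small biases add up.

**Corollary 3.1.** *For the Haar wavelet and $[\alpha_1,\alpha_2]=[1/2,1]$, as $n\to\infty$,*
$$\sup_{d\ge1}\ \inf_{\hat f\ \mathrm{separable}}\Pi(\hat f)=2^{(1+o(1))(\log_2n)^{1/3}}.$$

Uniformly in the dimension, separability thus costs more than any power of $\ln n$.

## 4. Applications of Theorem 3.1

In this section we use the Haar wavelet, $0<\alpha\le1$, and $\lambda=\kappa\sqrt{\ln n/n}$. The constant $\kappa$ is large enough and free of $d$.

### 4.1. Regression function estimation

**Model.** We observe $n$ i.i.d. pairs $(\mathbf X_i,Y_i)$ with $Y_i=f(\mathbf X_i)+\xi_i$. The design $\mathbf X_i$ is uniform on $[0,1]^d$ and independent of $\xi_i$. We assume $E(e^{t\xi_i})\le e^{\varsigma^2t^2/2}$ for all $t\in\mathbb R$.

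**Wavelet estimator.** We take (3.1) with $\hat\beta_\nu=n^{-1}\sum_iY_i\Psi_\nu(\mathbf X_i)$ and any rules satisfying (3.2).

**Proposition 4.1.** *If $\ln n\ge Kd$, with $K$ large enough, then*
$$c\,d^{-C}2^{\chi d}\le(n/\ln n)^{2\alpha/(2\alpha+d)}\,\mathcal R(\hat f,\alpha)\le C\,2^{\chi d}.$$
*The same holds in white noise.*

**Remark 4.1.** The maximal error therefore tends to infinity when $3\sqrt{\alpha\log_2n}\le d=o(\ln n)$, although the rate tends to zero. This divergence depends on the standard choice of $j_1$, since $\Delta$ is bounded in that range. By contrast, Theorem 3.3 applies to every calibration.

### 4.2. Conditional density estimation

**Model.** We observe $n$ i.i.d. vectors $\mathbf X_i=(\mathbf X_i^*,\mathbf X_i^o)$ in $[0,1]^d$. Here $\mathbf X_i^o$ holds the last $d^o$ coordinates, with $1\le d^o<d$. Let $f$ and $f^o$ be the densities of $\mathbf X_i$ and $\mathbf X_i^o$. The target is $g=f/f^o$. Let $\mathcal D$ be the set of densities with $f-1\in\mathcal H_d^\alpha$ and $f\ge1/2$.

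**Wavelet estimator.** Following Chesneau and Navarro (2017), we take
$$\hat g=(\hat f/\hat f^o)\,\mathbf 1_{\{\hat f^o\ge1/4\}}.$$
Here $\hat f$ and $\hat f^o$ are the hard thresholding estimators (3.1), built from the empirical coefficients in dimensions $d$ and $d^o$.

**Proposition 4.2.** *Fix $d$, $d^o$ and $\mathbf x_0$, and put*
$$r_n=(n/\ln n)^{2\alpha/(2\alpha+d)}\sup_{f\in\mathcal D}E\big((\hat g(\mathbf x_0)-g(\mathbf x_0))^2\big).$$
*Then*
$$c\,d^{-C}2^{d/2}\le\liminf_{n\to\infty}r_n\le C2^{d/2},\qquad c\,d^{-C}2^d\le\limsup_{n\to\infty}r_n\le C2^d.$$

## 5. Proofs

Put $N=2^d-1$. For a vector $\theta=(\theta_u)_{u\ne\emptyset}$, define
$$\|\theta\|_*=\max_{z\in\{-1,1\}^d}\Big|\sum_u\theta_u\prod_{i\in u}z_i\Big|.$$
An index $\nu$ is called *active* if $\Psi_\nu(\mathbf x_0)\ne0$. We fix $y^*$ with $|\psi(y^*)|=\|\psi\|_\infty$.

### 5.1. Auxiliary results

**Lemma 5.1.** *Let $q\ge2$ be an integer, and let $U$ be a family of $m$ nonempty subsets of $\{1,\dots,d\}$. There is a partition $U_1,\dots,U_q$ of $U$, with empty parts allowed, such that*
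$$\|q\mathbf 1_{U_i}-\mathbf 1_U\|_*\le C_q\sqrt{md}\quad\text{for all }i.$$
*Here $C_q\ge1$ depends only on $q$.*

*Proof.* Assign the elements of $U$ to the parts independently and uniformly. For given $i$ and $z$, Hoeffding's inequality shows that the sum exceeds $y$ in modulus with probability at most $2e^{-2y^2/(mq^2)}$. Take a union bound over the $q2^d$ pairs $(i,z)$. □

**Lemma 5.2.** *Let $r\ge\alpha$ be an integer and $j\ge0$. Suppose that $f$ is periodic and $C^r$, and that its partial derivatives of order $k$ are bounded by $A2^{jk}$ for $0\le k\le r$. If $A\le2^{-j\alpha}/(2d^r)$, then $f\in\mathcal H_d^\alpha$.*

*Proof.* Let $k=\lceil\alpha\rceil-1$ and $t=d2^j\|\mathbf y\|_\infty$. The error of the Taylor polynomial of degree $k$ is at most $At^{k+1}$, and also at most $2At^k$. Hence it is at most $2At^\alpha\le\|\mathbf y\|_\infty^\alpha$. □

The next lemma places the Walsh system inside one level of the basis.

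**Lemma 5.3.** *Let $r\ge1$ be an integer, and let $\psi$ be Haar or $C^r$. For every $j\ge\tau$, there are a point $\mathbf x_0$ and functions $G_u$, $u\ne\emptyset$, with the following properties, where $f_\theta=\sum_u\theta_uG_u$ and $D=Cd^{2r}\ge2$.*

*(i) $f_\theta(\mathbf x_0)=\sum_u\theta_u$.*

*(ii) If $\alpha\le r$ and $D\|\theta\|_*\le2^{-j\alpha}$, then $f_\theta\in\mathcal H_d^\alpha$.*

*(iii) For active $\nu$, we have $\langle G_u,\Psi_\nu\rangle=0$ unless $\nu=(j,\mathbf k,u)$ for some $\mathbf k$. Moreover,*
$$\sum_{\nu\ \mathrm{active}}\langle G_u,\Psi_\nu\rangle^2\le(L2^{-j})^d.$$

*(iv) In the Haar case, $\mathbf x_0$ can be prescribed, and the unique active $\nu=(j,\mathbf k,u)$ satisfies $\langle G_u,\Psi_\nu\rangle\Psi_\nu(\mathbf x_0)=1$. Also, $\int_0^1G_u\,dx_1=0$ when $1\in u$.*

*Proof.* We take $G_u(\mathbf x)=\prod_{i\in u}g_i(x_i)$, for suitable functions $g_i$.

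*Smooth case.* Let each $g_i$ be the periodization of $\psi(2^j\cdot)/\psi(y^*)$, and let $x_{0,i}=2^{-j}y^*$. Then (i) holds. The translates of $\phi$ sum to one, so $G_u$ lies in the span of the $\Psi_{(j,\mathbf k,u)}$.

In a coordinate $i\in u$, one translate contributes, with squared coefficient $2^{-j}\|\psi\|_\infty^{-2}\le L2^{-j}$. In a coordinate $i\notin u$, at most $L$ translates are active, each with squared coefficient $2^{-j}$. This proves (iii).

*Haar case.* Choose a smooth $\zeta$ supported in $[1/2,1]$, with $0\le\zeta\le1$ and $|\zeta^{(k)}|\le Cd^k$ for $k\le r$. We require $\zeta=1$ on this interval, except within $1/(12d)$ of its endpoints. Let $g$ be the periodic extension of $1-\zeta/\int\zeta$ from $[0,1]$. Then $g=1$ on $[0,1/2]$, its mean on $[1/2,1]$ is $-1$, and $|g|\le1+1/d$.

Let $g_i$ be $g(2^j\cdot)$ or $g(2^j\cdot+1/2)$, whichever equals one on the dyadic interval of length $2^{-j-1}$ containing $x_{0,i}$. Inside each dyadic cube of level $j$, the means of $G_u$ over the $2^d$ subcubes form the Haar pattern of type $u$, up to sign. This determines all coefficients of level at most $j$. The finer active coefficients vanish, because $G_u=1$ on the subcube containing $\mathbf x_0$. Since also $\int_0^1g_i=0$, we obtain (i), (iii) and (iv).

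*Proof of (ii).* Let $p(z)=\sum_u\theta_u\prod_{i\in u}z_i$. Multilinear interpolation gives
$$f_\theta(\mathbf x)=\sum_{z\in\{-1,1\}^d}p(z)\prod_{i=1}^d\frac{1+z_ig_i(x_i)}2.$$
Differentiate, take absolute values, and sum over each $z_i$. An undifferentiated factor contributes at most $1+1/d$. A factor differentiated $k\ge1$ times contributes at most $C(d2^j)^k$. Lemma 5.2 applies with $A=Cd^r\|\theta\|_*$. □

For a finite family $\mathcal A$ in $\mathbb L_1(\mathbb R)$, put
$$\gamma(\mathcal A)=\sup_{\|v_a\|=1}\int\Big\|\sum_{a\in\mathcal A}a(y)v_a\Big\|\,dy.$$

**Lemma 5.4.** *For finite families $\mathcal A_1,\dots,\mathcal A_d$,*
$$\frac12\prod_{i=1}^d\gamma(\mathcal A_i)\le\sup_{|F|\le1}\ \sum_{a_1\in\mathcal A_1,\dots,a_d\in\mathcal A_d}\Big|\int_{\mathbb R^d}F\cdot(a_1\otimes\dots\otimes a_d)\Big|\le\prod_{i=1}^d\gamma(\mathcal A_i).$$

*Proof.* For a real matrix $A$, let $\gamma^*(A)$ be the maximum of $\sum_{i,k}A_{ik}\langle v_i,w_k\rangle$ over unit vectors. We use two published facts.

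- Grothendieck's inequality gives $\|A\|_{\infty\to1}\le\gamma^*(A)\le2\|A\|_{\infty\to1}$; see Krivine (1979) for the constant.
- We have $\gamma^*(A\otimes A')=\gamma^*(A)\gamma^*(A')$; see Cleve *et al.* (2008) and Lee *et al.* (2008).

Suppose first that all the functions are step functions on a common finite grid of intervals $I$. Let $A_i=(\int_Ia)_{a\in\mathcal A_i,I}$. Then $\gamma(\mathcal A_i)=\gamma^*(A_i)$, and the middle term equals $\|A_1\otimes\dots\otimes A_d\|_{\infty\to1}$. The two facts give the claim. All three terms are continuous under $\mathbb L_1$ perturbations of the functions, so the general case follows. □

### 5.2. Proofs of the main results

We begin with some remarks common to Theorems 3.1 and 3.2. We have
$$\varepsilon=2^{-J\alpha}=\lambda2^{Jd/2},\qquad\lfloor J\rfloor\le j_1.$$
Taking $K$ large makes $J$ exceed any given constant. The choices $b=0$ and $b=v$ in (3.2) give
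$$|T_\nu(v)|\le C_0|v|\mathbf 1_{\{|v|>\lambda/2\}},\qquad|T_\nu(v)-v|\le C_0\lambda.\tag{5.1}$$

Let $\eta_\nu=|e_\nu|\mathbf 1_{\{|e_\nu|>\lambda/4\}}$ and
$$Z=\sum_{\nu\in\mathcal I_*}|e_\nu\Psi_\nu(\mathbf x_0)|+\sum_{j=\tau}^{j_1}\sum_{\nu\in\mathcal I_j}\eta_\nu|\Psi_\nu(\mathbf x_0)|.$$
At level $j$, the numbers $|\Psi_\nu(\mathbf x_0)|$ sum to at most $B^d2^{jd/2}$. Minkowski's inequality and **(H)** yield
$$E(Z^2)^{1/2}\le CB^d\big(\lambda2^{\tau d/2}+\lambda^22^{j_1d/2}\big)\le C^d\lambda\le\varepsilon.\tag{5.2}$$

**Proof of Theorem 3.1.**

*Upper bound.* Write $J=j_*+t$, with $j_*$ an integer and $0\le t<1$. Apply Bessel's inequality to $f-f(\mathbf x_0)$ on the dyadic cube of level $j$ containing $\mathbf x_0$. This gives
$$\sum_{\nu\in\mathcal I_j\ \mathrm{active}}\beta_\nu^2\le2^{-j(2\alpha+d)}.$$
If $|\hat\beta_\nu|>\lambda/2$, the larger of $|\beta_\nu|$ and $|e_\nu|$ exceeds $\lambda/4$. So (5.1) implies
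$$|T_\nu(\hat\beta_\nu)|\le C(\beta_\nu^2/\lambda+\eta_\nu).$$
We use this bound for $j\ge j_*$, and (3.2) for $j<j_*$. The expansion of $f$ restricted to levels below $j_*$ is a local mean, within $2^{-j_*\alpha}\le2\varepsilon$ of $f(\mathbf x_0)$. Therefore
$$\begin{aligned}|\hat f(\mathbf x_0)-f(\mathbf x_0)|&\le C\Big(Z+\varepsilon+\sum_{j<j_*}2^d\lambda2^{jd/2}+\sum_{j\ge j_*}\lambda^{-1}2^{-j(2\alpha+d/2)}\Big)\\&\le C\big(Z+\varepsilon2^{(1-t)d/2}+\varepsilon2^{td/2}\big).\end{aligned}$$
Since $\chi=\max(t,1-t)$, the upper bound follows from (5.2).

*Lower bound.* Choose $s\in[1/2,3/2)$ such that $j=J-s$ is an integer. Apply Lemma 5.3 at level $j$ with $r=1$. Fix an integer $q\ge2+8C_0$, and set
$$\mu=\frac{\lambda2^{jd/2}}4=\frac{\varepsilon2^{-sd/2}}4,\qquad m=\Big\lfloor\frac{2^{d\min(s,1)}}{C_q^2D^2d}\Big\rfloor.$$
Let $U$ consist of $m$ subsets containing $1$; this is possible since $m\le2^{d-1}$. Let $U_1$ be a largest part in Lemma 5.1, and put $\theta=\mu(q\mathbf 1_{U_1}-\mathbf 1_U)$. Then
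$$\|\theta\|_*\le C_q\mu\sqrt{md}\le\frac{\varepsilon}{4D}\le\frac{2^{-j\alpha}}{4D}.$$
Hence $4f_\theta$, and so $f_\theta$, belongs to $\mathcal H_d^\alpha$.

Let $\Omega$ be the event that $|e_\nu|\le\lambda/4$ for all active indices in (3.1). There are at most $(j_1+1)2^d\le1/\lambda$ such indices. Each fails with probability at most $16\lambda^2$, so $P(\Omega)\ge3/4$.

On $\Omega$, consider an active wavelet coefficient not associated with $U_1$. It satisfies $|\beta_\nu|\le\lambda/4$, so it is set to zero by (5.1). Each coefficient associated with $U_1$ contributes at least $(q-1-4C_0)\mu\ge q\mu/2$ to $\hat f(\mathbf x_0)$. The scaling term is at most $\lambda/4\le\mu$ in modulus. Since $|U_1|\ge m/q$ and $|f_\theta(\mathbf x_0)|\le\|\theta\|_*$,
$$\hat f(\mathbf x_0)-f_\theta(\mathbf x_0)\ge\mu\big(m/2-1-C_q\sqrt{md}\big).$$
As $s\ge1/2$, the integer $m$ grows exponentially in $d$. For $d$ at least some constant $d_0$, the right side is thus at least
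$$\mu m/4\ge c\,d^{-C}\varepsilon\,2^{d(\min(s,1)-s/2)}=c\,d^{-C}\varepsilon\,2^{\chi d/2}.$$

For $d<d_0$, take instead $\theta_{\{1\}}=\mu/D$, with all other entries zero. On $\Omega$ every active wavelet coefficient is set to zero. The error is then at least $\mu/D-\lambda/4\ge c\varepsilon$, provided $K$ is large. □

**Proof of Theorem 3.2.**

*(i)* Each active $\nu\in\mathcal I_j$ corresponds to a distinct product $h=h_1\otimes\dots\otimes h_d$ of elements of $\mathcal E$, with
$$\beta_\nu\Psi_\nu(\mathbf x_0)=h(2^j\mathbf x_0)\int h(\mathbf y)f(2^{-j}\mathbf y)\,d\mathbf y.$$
One factor of $h$ is a translate of $\psi$, so we may subtract from $f$ its local polynomial at $\mathbf x_0$. On the supports involved, the remainder is at most $(L2^{-j})^\alpha$. Lemma 5.4 gives
$$\sum_{\nu\in\mathcal I_j}|\beta_\nu\Psi_\nu(\mathbf x_0)|\le C\,\Gamma^d2^{-j\alpha}.$$
Let $J'=J-2\log_2B$. By (3.2),
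$$|\hat f(\mathbf x_0)-f(\mathbf x_0)|\le C\Big(Z+\sum_{j\le J'}\lambda B^d2^{jd/2}+\sum_{j>J'}\Gamma^d2^{-j\alpha}\Big)\le C(Z+\varepsilon+\Gamma^d\varepsilon).$$
Now use (5.2) and (iii).

*(ii)* Let $k_\delta$ be the rescaling to $[-\delta,\delta]$ of a fixed smooth even probability density on $[-1,1]$. For $h\in\mathcal E$, we have $\|h*k_\delta-h\|_1\le C\delta^c$. So we can choose $x$ and $\delta=cd^{-C}\le1$ such that
$$\mathcal A=\big(h(x)\,(h*k_\delta)\big)_{h\in\mathcal E,\ h(x)\ne0},\qquad\mathcal A_1=\{\psi(y^*)\,(\psi*k_\delta)\}$$
satisfy $\gamma(\mathcal A)\ge\Gamma(1-1/(2d))$ and $\gamma(\mathcal A_1)\ge c$.

Put $\mathbf y_0=(y^*,x,\dots,x)$ and apply Lemma 5.4 to $\mathcal A_1,\mathcal A,\dots,\mathcal A$. We get a function $F$ with $|F|\le1$, supported in the cube of radius $L+1$ about $\mathbf y_0$, such that
$$\sum_h|b_h\,h(\mathbf y_0)|\ge c_1\Gamma^d,\qquad b_h=\int\tilde Fh,\qquad\tilde F=F*k_\delta^{\otimes d}.$$
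The sum runs over the products $h=\psi\otimes h_2\otimes\dots\otimes h_d$, and $c_1>0$ is free of $d$.

We have $|b_h|\le L^{d/2}$. The terms with $|b_h|\le c_1B^{-d}/2$ contribute at most $c_1/2$. The other values of $|b_h|$ fall in at most $Cd$ dyadic ranges. Hence there are $b\le L^{d/2}$ and a finite set $S$ such that $b\le|b_h|\le2b$ on $S$, the numbers $b_hh(\mathbf y_0)$ have one sign on $S$, and
$$\sum_{h\in S}|b_h\,h(\mathbf y_0)|\ge c\,\Gamma^d/d.$$

The partial derivatives of $\tilde F$ up to order $R$ are bounded by $Cd^C$. For large $j$, let $f$ be the periodization of $a2^{-j\alpha}\tilde F(2^j\cdot)$, where $a=cd^{-C}\le1$. By Lemma 5.2, $f\in\mathcal H_d^\alpha$. Put $\mathbf x_0=2^{-j}\mathbf y_0$.

The coefficients of $f$ at level $j$ associated with $S$ are $a2^{-j(\alpha+d/2)}b_h$. For each large $j$, the assumptions on $\lambda_n$ provide an $n$ with
$$2\lambda_n\le a2^{-j(\alpha+d/2)}b\le4\lambda_n.$$
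These coefficients then have moduli in $[2\lambda_n,8\lambda_n]$. Moreover, $j\le j_1$ and $\varepsilon\le L^\alpha2^{-j\alpha}$.

Compare two hard thresholding estimators. The first uses $\lambda_n$ everywhere. The second uses $9\lambda_n$ on $S$ and $\lambda_n$ elsewhere. With probability tending to one, $|e_\nu|\le\lambda_n/4$ on $S$. The first estimator then keeps all of $S$ and the second deletes it. Their values at $\mathbf x_0$ differ by at least
$$\tfrac78\,a2^{-j\alpha}\sum_{h\in S}|b_h\,h(\mathbf y_0)|\ge c\,d^{-C}\Gamma^d\varepsilon.$$
So one of the two has the claimed risk, for infinitely many $n$.

*(iii)* Put
$$K_\phi(y)=\sum_k\phi(y^*-k)\phi(y-k),\qquad K_\psi(y)=\sum_k\psi(y^*-k)\psi(y-k).$$
Then $\int K_\phi=1$ and $\int K_\psi\psi=\psi(y^*)$. Both kernels therefore have $\mathbb L_1$ norm at least one. Assign one unit vector to all translates of $\phi$, and an orthogonal one to all translates of $\psi$. By Minkowski's inequality,
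$$\Gamma\ge\int(K_\phi^2+K_\psi^2)^{1/2}\ge\sqrt2.$$
For the Haar wavelet, $\Gamma=\sup(\|v+w\|+\|v-w\|)/2=\sqrt2$, the supremum being over unit vectors. □

**Proof of Proposition 3.1.** If $\ln n<Kd$, the rate is bounded below and $\hat f=0$ suffices. Suppose that $\ln n\ge Kd$.

Let $r=\lceil\alpha_2\rceil$ and $j_0=\lceil\log_2r\rceil$. Choose $w_1,\dots,w_r$ with $\sum_iw_ii^k=\mathbf 1_{\{k=0\}}$ for $0\le k<r$. For $j\ge j_0$, let $A_j$ be the combination, with weights $w_i$, of the means of $f$ over the cubes of centre $\mathbf x$ and side $i2^{-j}$. It reproduces polynomials of degree less than $r$, so
$$|A_j-f(\mathbf x)|\le C2^{-j\alpha}.$$
Its empirical version $\hat A_j$ is unbiased and Gaussian, with variance at most $C2^{jd}/n$.

The errors of $\hat b_j=2^{-jd/2}(\hat A_j-\hat A_{j-1})$ thus satisfy the bound in **(H)** with $\lambda=\kappa\sqrt{\ln n/n}$, for a large $\kappa$ free of $d$. Define
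$$\hat f(\mathbf x)=\hat A_{j_0}+\sum_{j_0<j\le j_1}2^{jd/2}\,\hat b_j\mathbf 1_{\{|\hat b_j|\ge\lambda\}}.$$
By (3.2) and Minkowski's inequality, its root mean squared error is at most
$$C\Big(\lambda2^{j_0d/2}+\sum_{j\ge0}\min(2^{-j\alpha},\lambda2^{jd/2})+\lambda^22^{j_1d/2}+2^{-j_1\alpha}\Big)\le C\varepsilon,$$
uniformly in $\alpha\in[\alpha_1,\alpha_2]$. □

**Proof of Theorem 3.3.** Put
$$J_\alpha=\frac{\log_2(n/\ln n)}{2\alpha+d},\qquad\rho(\alpha)=2^{-\alpha J_\alpha}=\Big(\frac{\ln n}n\Big)^{\alpha/(2\alpha+d)}.$$
Let $\alpha_*$ attain the maximum defining $\Delta$, so that $\Delta^{1/2}=2^{\alpha_*(J_{\alpha_*}-J_{\alpha_2})}$. Note that
$$c\ln n/d^2\le\ln\Delta\le C\ln n/d^2.$$
For the lower bound, we may assume that $Q=\Pi(\hat f)^{1/2}$ is finite.

*Step 1: choice of the level.* Define
$$w=d+\frac{\log_2\Delta}{4\alpha_2},\qquad j=\Big\lceil J_{\alpha_2}+\log_2L+\frac wd\Big\rceil,\qquad\sigma=\frac{(2^j/L)^{d/2}}{\sqrt n},\qquad\bar t=\frac{\sigma\sqrt w}2.$$
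We have $w\ge d+c\ln n/d^2\ge c(\ln n)^{1/3}$ and $\sigma\ge2^{w/2}\rho(\alpha_2)/\sqrt{\ln n}$. Since $1/8<(\ln2)/2$, it follows that
$$\rho(\alpha_2)e^{w/8}\le C\sigma,\qquad\bar t\ge c\,2^{-j\alpha_2},\qquad\mu:=2^{jd/2}\sqrt{\ln n/n}\le C^d\,\bar t.\tag{5.3}$$
The last inequality uses $\ln n\le Cd^2w$.

*Step 2: the mean response.* Apply Lemma 5.3 at level $j$ with $r=\lceil\alpha_2\rceil$. Write
$$\hat f(\mathbf x_0)=V_0+\sum_{u\ne\emptyset}V_u,$$
where $V_u$ collects the active terms with indices $(j,\mathbf k,u)$. Under $f_\theta$, these variables are independent. The law of $V_u$ depends only on $\theta_u$, and that of $V_0$ is free of $\theta$. Under $f=0$ their sum is square integrable, hence so is each of them, and
$$\sum_u\operatorname{Var}_0(V_u)\le Q^2\rho(\alpha_2)^2.\tag{5.4}$$

Define
$$m_u(t)=E_{\theta_u=t}(V_u)-E_0(V_u),\qquad s(t)=\frac1{Nt}\sum_um_u(t)\quad(t\ne0).$$
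Thus $s(t)$ is the average slope of the mean response at amplitude $t$. Subtracting the bias at $0$ from the bias at $f_\theta$, we find that, for $\alpha\in[\alpha_1,\alpha_2]$,
$$\Big|\sum_u\big(m_u(\theta_u)-\theta_u\big)\Big|\le2Q\rho(\alpha)\qquad\text{if }D\|\theta\|_*\le2^{-j\alpha}.\tag{5.5}$$

*Step 3: the slope near zero.* Consider the observations entering $V_u$. By Lemma 5.3(iii), the chi-square divergence of their law at $\theta_u=t$ from their law at $0$ is at most
$$e^{t^2/\sigma^2}-1\le(t/\sigma)^2e^{t^2/\sigma^2}.$$
The Cauchy–Schwarz inequality shows that $m_u(t)$ is finite and that
$$|m_u(t)|\le\operatorname{Var}_0(V_u)^{1/2}\,\frac{|t|}\sigma\,e^{t^2/(2\sigma^2)}.$$
Sum over $u$, and use (5.3) and (5.4). This gives
$$|s(t)|\le CQ/\sqrt N,\qquad0<|t|\le\bar t.\tag{5.6}$$

*Step 4: variation of the slope.* Apply Lemma 5.1 with $q=3$ to the family $U$ of all nonempty subsets. The three vectors $\theta^{(i)}=t(\mathbf 1_U-3\cdot\mathbf 1_{U_i})$ sum to zero. In each coordinate, they take the value $-2t$ once and the value $t$ twice.

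Put $D_1=CD\sqrt d$, with the constant so large that $D_1\ge C_3D\sqrt d$ and $D_1\bar t/2\ge2^{-j\alpha_2}$. The second requirement can be met by (5.3). If $D_1\sqrt N|t|\le2^{-j\alpha}$, adding the three inequalities (5.5) gives
$$\Big|\sum_u\big(m_u(-2t)+2m_u(t)\big)\Big|\le6Q\rho(\alpha).$$
Equivalently,
$$|s(-2t)-s(t)|\le\frac{3Q\rho(\alpha)}{N|t|}\qquad\text{if }D_1\sqrt N|t|\le2^{-j\alpha}.\tag{5.7}$$

*Step 5: from large to small amplitudes.* Let $t_0=2^{-j\alpha_*}/(D_1N)$. Applying (5.5) to the constant vector with entries $t_0$ gives
$$|s(t_0)-1|\le2QD_1\rho(\alpha_*)2^{j\alpha_*}.\tag{5.8}$$
Put $t_i=(-2)^{-i}t_0$, and let $I\ge0$ be the first index with $|t_I|\le\bar t$.

For $1\le i\le I$, we have $|t_i|>2^{I-i-1}\bar t$. Hence $A_i=D_1\sqrt N|t_i|$ lies between $2^{-j\alpha_2}$ and $2^{-j\alpha_*}$. So $A_i=2^{-j\alpha}$ for some $\alpha\in[\alpha_*,\alpha_2]$. For this $\alpha$, (5.3) gives
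$$\rho(\alpha)=A_i\,(\mu/A_i)^{2\alpha/(2\alpha+d)}\le CA_i\,2^{-c(I-i)/d}.$$
We apply (5.7) at each $t_i$, with its own $\alpha$, and sum the geometric series:
$$|s(t_0)-s(t_I)|\le CQD_1d/\sqrt N.$$
This holds trivially if $I=0$. Together with (5.6) and (5.8), it yields
$$1\le C\,d^C\,Q\,\big(2^{-d/2}+\rho(\alpha_*)2^{j\alpha_*}\big).$$

Finally, the choice of $j$ gives
$$\rho(\alpha_*)^22^{2j\alpha_*}\le C\,2^{2\alpha_2w/d}\Delta^{-1}\le C\Delta^{-1+1/(2d)}\le\frac C{\min(2^d,\Delta)}.$$
This proves the lower bound.

*Step 6: upper bound for the Haar wavelet.* The linear projection estimator on dyadic cubes of level $j=\lfloor J_{\alpha_2}\rfloor$ is separable. Its risk is at most
$$2^{-2j\alpha}+2^{jd}/n\le C\,2^{-2\alpha J_{\alpha_2}},$$
so it satisfies $\Pi\le C\Delta$. If $\ln n<Kd$, then $\Delta\le C$ and we are done.

Otherwise, take hard thresholding with $\lambda=\kappa\sqrt{\ln n/n}$. The Gaussian tail bound gives **(H)** for a large absolute $\kappa$. The upper bound in Theorem 3.1 was proved with constants uniform in $\alpha\in(0,1]$, so $\Pi\le C2^d$. The better of the two estimators gives the result. □

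**Proof of Corollary 3.1.** For this interval,
$$\frac{\log_2(n/\ln n)}{(d+2)^2}\le\log_2\Delta\le\frac{\log_2n}{d^2}.$$
Thus $\min(d,\log_2\Delta)\le(\log_2n)^{1/3}$ for all $d$, with asymptotic equality at $d=\lfloor(\log_2n)^{1/3}\rfloor$. Apply Theorem 3.3. □

**Proof of Proposition 4.1.** It suffices to check **(H)** in the regression model. The functions in (3.1) satisfy $\|\Psi_\nu\|_\infty\le1/\lambda$. Hence
$$E|Y_1\Psi_\nu(\mathbf X_1)|^k\le k!\,C^k\lambda^{-(k-2)},\qquad k\ge2.$$
For $y\ge\lambda/4$, Bernstein's inequality gives
$$P(|e_\nu|>y)\le2\exp\Big(-\frac{cny^2}{1+y/\lambda}\Big)\le2n^{-c'\kappa^2y/\lambda},$$
where $c'>0$ depends only on $\varsigma$. Integrating, we get $E(\eta_\nu^2)\le C\lambda^2n^{-c'\kappa^2/4}$, with $C$ free of $\kappa\ge1$. This is at most $\lambda^4$ for large $\kappa$. Theorem 3.1 concludes. □

**Proof of Proposition 4.2.** Both densities are bounded by $2$. The same Bernstein argument gives the bound in **(H)** for both sets of empirical coefficients. Subtracting one from a density changes only its scaling coefficient, and $f^o-1\in\mathcal H_{d^o}^\alpha$. The upper bound of Theorem 3.1 was proved for each function separately, so it applies to $\hat f$ and $\hat f^o$.

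We have $f^o\ge1/2$ and $g\le4$. Treating the cases $\hat f^o\ge1/4$ and $\hat f^o<1/4$ separately gives
$$|\hat g-g|\le4|\hat f-f|+16|\hat f^o-f^o|.$$
Since $d^o<d$, it follows that $r_n\le C2^{\chi d}+o(1)$.

For the lower bound, take $f=1+f_\theta$, with $f_\theta$ as in the proof of Theorem 3.1. We have $|f_\theta|\le1/4$, and every subset used contains $1$. By Lemma 5.3(iv), $f\in\mathcal D$, $f^o=1$ and $g=f$.

With probability tending to one, all active wavelet coefficients of $\hat f^o$ are set to zero. Then $\hat f^o=1$ at the point considered, and $\hat g(\mathbf x_0)=\hat f(\mathbf x_0)$. Intersecting this event with $\Omega$ gives $r_n\ge c\,d^{-C}2^{\chi d}$ for large $n$.

Finally, $J$ tends to infinity with increments tending to zero. Hence $\liminf\chi=1/2$ and $\limsup\chi=1$. □
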